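# Exact Minimax Convergence of Prediction-Accelerated Robust Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned prediction of the optimal action-value function, with a conformal bound on its error, can warm-start robust reinforcement learning. Under $R$-contamination, Banerjee and Tsukamoto certify that this error contracts toward a sim-to-real floor, at best by the factor $\gamma^k$ after $k$ rounds of Bellman evaluations. We determine exactly how far that guarantee can be improved. The floor cannot be lowered, but the optimal contraction factor is the logistic function

$$c_k=\frac{(1-\beta)\beta^k}{1-\gamma+\gamma R\beta^k},\qquad \beta=\gamma(1-R),$$

up to an explicit threshold beyond which the prediction is best discarded. A single scalar correction attains this factor. No algorithm does better uniformly in the number of states, even if it randomizes, chooses arbitrary queries, reads every Bellman residual exactly, and has unlimited calibration data.

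## I. Introduction

Robust Q-learning under $R$-contamination [2] converges slowly when the discount factor $\gamma$ is close to one. Banerjee and Tsukamoto [1] start it from a transformer's prediction. They calibrate the prediction error $q$ and the sim-to-real perturbation by conformal prediction. If each Bellman evaluation is perturbed by at most $\xi$, the best case of their Theorem 3 bounds the error after $k$ rounds by

$$d+\gamma^k(q-d),\qquad d:=\frac{\xi}{1-\gamma}. \tag{1}$$

This bound is independent of the number of states, and also of $R$.

One could hope to improve (1) through a different update, a better use of the residuals, or a better calibration. We find the limit of all such improvements. With $H=1/(1-\gamma)$, the smallest error that can be certified after $k$ rounds is exactly

$$e_k:=d+\min\bigl\{c_k(q-d),\ \beta^k(H/2-d)\bigr\}. \tag{2}$$

The contributions are as follows.

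1. We give an algorithm with contraction factor $c_k$, which is strictly below $\gamma^k$ whenever $R>0$. Its conformal certificate holds for all $k$ at once (Theorem 1 and Corollary 1).
2. We prove the matching lower bound, including its constant, for all randomized adaptive algorithms and all calibration procedures (Theorem 2).
3. We obtain the exact number of rounds needed for a given accuracy, and hence the exact number that a prediction saves (Corollary 2).

The lower bound concerns algorithms that see a task through its prediction and Bellman evaluations, rather than through raw transitions. Its instances are doubly exponential in $k$. For the usual iterative schemes, $2k+1$ states suffice (Proposition 1).

#### Related work

An $R$-contaminated problem reduces to an ordinary one with discount $\beta$ [3, Prop. F.1]. Adding a constant to accelerate value iteration goes back to MacQueen [4] and Porteus [5]; see also deflation [6]. These ideas give decay of order $\beta^k$ with a prefactor that grows with $H$. What is new here is the exact curve (2), the time-dependent correction that attains it, and the converse.

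The lower bounds for value iteration of Goyal and Grand-Clément [7] and Lee and Ryu [8], [9] treat $R=0$. They assume that iterates move within the span of past residuals, and [9] notes that other algorithms might break its bounds. Instances with deterministic transitions cannot remove this assumption, because two exact evaluations identify such an instance: one at zero and one at an injective value function. Theorem 2 makes no span assumption, so it strengthens the known optimality of value iteration for estimating $Q^\star$ even at $R=0$.

Our converse eliminates rounds in the manner of pointer chasing [10]. To handle exact real answers, it hides each transition in noise. This step draws on Price and Woodruff's adaptive lower bound for $\ell_2$ noise [11], and on the randomly placed Gaussian noise that Kunsch, Novak and Wnuk use for a nonadaptive $\ell_1$ bound [12]. We prove the adaptive, nonnegative version that we need using barycentric spanners [13].

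## II. Preliminaries

### A. Robust MDPs under $R$-Contamination

Consider finite sets $\mathcal S$ and $\mathcal A$, rewards $r(s,a)\in[0,1]$, a nominal kernel $P$, and parameters $\gamma\in(0,1)$ and $R\in[0,1)$. Unmarked norms are sup norms, and a scalar added to a table is added to every entry. Put

$$h=\frac1{1-\beta},\qquad \kappa=\gamma RH=\frac Hh-1,\qquad\text{so that}\qquad c_k=\frac{(1+\kappa)\beta^k}{1+\kappa\beta^k}.$$

For a table $Q$, let $V_Q(s)=\max_aQ(s,a)$ and $m(Q)=\min_sV_Q(s)$. The robust Bellman operator [2] is

$$\mathcal TQ=\mathcal T_\beta Q+\gamma R\,m(Q),\qquad \mathcal T_\beta Q:=r+\beta PV_Q.$$

It is a monotone $\gamma$-contraction with fixed point $Q^\star\in[0,H]$. The operator $\mathcal T_\beta$ is a $\beta$-contraction with fixed point $W\in[0,h]$.

**Lemma 1 (Reduced Discount, cf. [3]).** $Q^\star=W+\kappa\,m(W)$.

*Proof.* For a scalar $c$, we have $\mathcal T(W+c)=W+\gamma c+\gamma R\,m(W)$. Take $c=\kappa\,m(W)$. ∎

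### B. Warm Starts and Bellman Evaluations

A *task* consists of a robust MDP, a prediction $Q_\theta$, and an evaluator $\widehat{\mathcal T}$, such as the Bellman operator of a simulator. It is *$(q,\xi)$-admissible* if

$$\|Q_\theta-Q^\star\|\le q\qquad\text{and}\qquad\|\widehat{\mathcal T}Q-\mathcal TQ\|\le\xi\quad\text{for every query }Q.$$

We assume $d=H\xi<\min\{q,H/2\}$. Remark 2 treats the other case.

Fix a batch size $B\ge1$. A *$k$-round algorithm* knows $\mathcal S,\mathcal A,\gamma,R,q,\xi$ and $Q_\theta$. In each round it submits up to $B$ arbitrary real tables and receives every entry of their images under $\widehat{\mathcal T}$. Its decisions may be any measurable functions of the past. It may also use random bits and any number of fully known calibration tasks drawn independently of the test task.

Theorem 3 of [1] concerns updates $Q\leftarrow Q+\Lambda_t(\widehat{\mathcal T}Q-Q)$ with diagonal step-size matrices $\Lambda_t$. Its contraction factor is $\|I-\Lambda_t\|+\gamma\|\Lambda_t\|$. This is below one only when every entry is updated, as in our model. It is smallest at $\Lambda_t=I$, which gives (1).

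No sharper analysis of these updates can improve (1) for step sizes in $[0,1]$. If $Q_\theta=Q^\star+q$ and every answer is too large by $\xi$, monotonicity gives $Q_k\ge Q^\star+d+\gamma^k(q-d)$.

### C. Conformal Prediction

**Lemma 2 (Conformal Coverage [14]).** Let $s_1,\dots,s_{n+1}$ be exchangeable. Define the $(1-\delta)$ conformal quantile as the $\lceil(1-\delta)(n+1)\rceil$-th smallest of $s_1,\dots,s_n,\infty$. Then $s_{n+1}$ exceeds it with probability at most $\delta$.

## III. Methods

### A. Logistic Convergence from a Warm Start

The algorithm removes the contamination term while iterating and restores it when reporting. It uses one evaluation per round:

$$U_0=Q_\theta,\qquad U_{j+1}=\widehat{\mathcal T}U_j-\gamma R\,m(U_j),\qquad \widehat Q_k=U_k+\kappa_k\,m(U_k), \tag{3}$$

where $\kappa_k=\kappa(1-\beta^k)/(1+\kappa\beta^k)$. Its *cold version* starts from $U_0\equiv h/2$ and reports $U_k+\kappa\,m(U_k)$.

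**Theorem 1 (Logistic Convergence).** On every $(q,\xi)$-admissible task, algorithm (3) satisfies

$$\|\widehat Q_k-Q^\star\|\le c_kq+(1-c_k)d\qquad\text{for all }k\ge0. \tag{4}$$

The cold version has error at most $\beta^kH/2+(1-\beta^k)d$. Hence one of the two attains $e_k$.

*Proof.* Let $F(U)=U+\kappa_km(U)$. This map is $(1+\kappa_k)$-Lipschitz. By Lemma 1,

$$\mathcal T_\beta^kQ^\star=W+\kappa\beta^km(W),$$

and substituting this into $F$ gives $F(\mathcal T_\beta^kQ^\star)=Q^\star$.

Since $\|U_{j+1}-\mathcal T_\beta U_j\|\le\xi$, contraction yields

$$\|U_k-\mathcal T_\beta^kQ^\star\|\le\beta^kq+h(1-\beta^k)\xi.$$

Apply $F$. The identities $(1+\kappa_k)\beta^k=c_k$ and $(1+\kappa_k)h(1-\beta^k)=H(1-c_k)$ give (4).

For the cold version, $\|U_k-W\|\le\beta^kh/2+h(1-\beta^k)\xi$. By Lemma 1, reporting multiplies this error by at most $1+\kappa=H/h$. ∎

Convexity of $x\mapsto x^{-k}$ compares (4) with (1):

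$$\frac1{c_k}=\frac{\kappa+\beta^{-k}}{1+\kappa}\ge\Bigl(\frac{\kappa+\beta}{1+\kappa}\Bigr)^{-k}=\gamma^{-k}.$$

The inequality is strict when $R>0$ and $k\ge1$. Algorithm (3) uses neither $q$ nor $\xi$, so both can be calibrated afterward.

**Corollary 1 (Time-Uniform Certificate).** Suppose the calibration tasks and the test task are exchangeable. Let $q$ and $\xi$ be the $(1-\delta_0)$ and $(1-\delta_1)$ conformal quantiles of the scores $\|Q_\theta-Q^\star\|$ and $\sup_j\|\widehat{\mathcal T}U_j-\mathcal TU_j\|$, respectively. Then (4) holds on the test task with probability at least $1-\delta_0-\delta_1$.

*Proof.* Apply Lemma 2 to both scores. The proof of (4) uses only these two bounds. ∎

**Remark 1.** The evaluations can come from one trajectory that visits every pair infinitely often. Let each round last until every pair has $n$ fresh successors, and average over them. The range (maximum minus minimum) of $U_0$ is at most $h+2q$. This persists for every $U_j$, because $1+\beta(h+2q)\le h+2q$. By Hoeffding's inequality, (4) then holds for all $k\le T$ with probability at least $1-\phi$, where $\xi=(h+2q)\sqrt{\log(2|\mathcal S||\mathcal A|T/\phi)/(2n)}$.

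### B. Hiding a Transition from Exact Queries

An evaluation reveals one linear functional of each transition row. The converse needs rows that are almost deterministic, yet whose likely successor cannot be found from a few such functionals.

**Lemma 3 (Hidden Successor).** Let $n\ge1$ and $\eta\in(0,1/2)$. There are an integer $N$ with $\log N=O(3^n(n+\log(1/\eta)))$ and a random pair $(J,p)$ with the following properties.

1. The vector $p$ is a probability distribution on $\{0,\dots,N\}$, and $p(J)\ge1-\eta$.
2. Any algorithm that observes $n$ adaptively chosen inner products $\langle v,p\rangle$ outputs $J$ with probability at most $\eta$.

*Proof. Step 1: construction.* Let $K=\lceil C4^n/\eta\rceil$ for a large absolute constant $C$. Define

$$M_1=K,\qquad L_t=K^5M_t^2,\qquad M_{t+1}=M_tL_t,\qquad N=M_{n+1}.$$

Then $M_{t+1}=K\prod_{s\le t}L_s$ and $N\le K^{4\cdot3^n}$.

Draw $J,D_1,\dots,D_N$ uniformly from $[N]=\{1,\dots,N\}$ and draw standard Gaussians $G_1,\dots,G_N$, all independently. Set

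$$w_i=\frac1N+\sum_{l=1}^N\frac{\mathbf 1\{D_l=i\}}{l^2},\qquad X_i=(1-\eta)\mathbf 1\{i=J\}+\frac{w_i(K+G_i)}{K^2}.$$

Note that $\sum_iw_i<3$. On the event $\Omega_0=\{\max_i|G_i|\le K\}$, we have $X\ge0$, $X_J\ge1-\eta$, and $\sum_iX_i\le1-\eta+6/K\le1$. On $\Omega_0$, put $p(i)=X_i$ for $i\in[N]$ and give the remaining mass to $0$. Off $\Omega_0$, let $p$ be the point mass at $J$. This proves property 1.

On $\Omega_0$, a linear query to $p$ is an affine query to $X$. It therefore suffices to bound the success probability of an algorithm that queries $X$, and to add $\mathbb P(\Omega_0^c)$. We may fix its random bits. By Gram–Schmidt, we may also take its queries $v_1,\dots,v_n$ to be orthonormal. Write $Y_t=\langle v_t,X\rangle$.

*Step 2: two density bounds.* Put $\sigma_i=w_i/K^2\ge1/(NK^2)$. Let $u_1,\dots,u_n$ be the Gram–Schmidt orthonormalization of the queries in the inner product $\sum_i\sigma_i^2v(i)v'(i)$. Define

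$$Z_t=\langle u_t,X-w/K\rangle=(1-\eta)u_t(J)+\zeta_t,\qquad \zeta_t=\sum_i\sigma_iu_t(i)G_i.$$

Given $(J,D)$, the $\zeta_t$ are projections of $G$ on orthonormal directions, each determined by the earlier projections. They are therefore independent standard Gaussians.

Moreover, $Y_t=\tau_tZ_t+f_t$, where $\tau_t$ and $f_t$ are functions of $(D,Z_{<t})$. Here $\tau_t$ is the weighted distance from $v_t$ to the span of the earlier queries, so $\tau_t\ge1/(NK^2)$. Thus, given $(J,D)$, the density of $Z_{\le t}$ is at most $2^{-t}$ and that of $Y_{\le t}$ is at most $(NK^2/2)^t$.

Let $E_t=\{|Z_s|\le L_s\text{ for all }s\le t\}$, with $E_0$ the sure event. We draw two consequences.

First, suppose that $\mathcal I(y)\subseteq[N]$ has at most $\rho N$ elements for every $y$. Given $D$, the vector $Y_{\le t}$ is a function of $Z_{\le t}$ that does not involve $J$. Summing over $J$ and integrating over the box defining $E_t$ gives

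$$\mathbb P\bigl(E_t,\ J\in\mathcal I(Y_{\le t})\bigr)\le\rho\prod_{s\le t}L_s=\frac{\rho M_{t+1}}K. \tag{5}$$

Second, suppose that $\mathcal C(y)$ is a set of values of $(J,D)$ with prior probability at most $\rho$ for every $y$. On $\Omega_0$ we have $Y_{\le t}\in[-1,1]^t$, so

$$\mathbb P\bigl(\Omega_0,\ (J,D)\in\mathcal C(Y_{\le t})\bigr)\le\rho\,(NK^2)^t. \tag{6}$$

*Step 3: the indices $D_l$ cover $J$.* Fix $t\le n$ and a value $y$ of $Y_{<t}$. This fixes the vectors $\psi_i=(v_1(i),\dots,v_t(i))\in\mathbb R^t$. Say that a list of indices *covers* $j$ if $\psi_j$ is a linear combination of at most $t$ of the listed vectors, with coefficients in $[-1,1]$.

From any $M+1$ vectors in $\mathbb R^t$, choose a basis of their span with maximal volume. By Cramer's rule it covers all of them. By exchangeability, $M$ independent uniform indices therefore fail to cover a further uniform index with probability at most $t/(M+1)$.

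Let $\mathcal I_t(y)$ be the set of $j$ that $M_t$ independent uniform indices fail to cover with probability above $1/2$. Markov's inequality gives $|\mathcal I_t(y)|\le2nN/M_t$. By (5) at time $t-1$,

$$\mathbb P\bigl(E_{t-1},\ J\in\mathcal I_t(Y_{<t})\bigr)\le 2n/K.$$

The list $D_1,\dots,D_{KM_t}$ consists of $K$ independent groups of size $M_t$. For fixed $y$ and $j\notin\mathcal I_t(y)$, it fails to cover $j$ with prior probability at most $2^{-K}$. By (6),

$$\mathbb P\bigl(\Omega_0,\ J\notin\mathcal I_t(Y_{<t}),\ J\text{ not covered by this list}\bigr)\le2^{-K}(NK^2)^n.$$

Suppose that $J$ is covered. Since $u_t$ lies in the span of $v_1,\dots,v_t$, the entry $u_t(i)$ is a linear function of $\psi_i$. Also $|u_t(D_l)|\le1/\sigma_{D_l}\le K^2l^2$. Hence $|u_t(J)|\le nK^4M_t^2$. If in addition $|\zeta_t|\le K$, then $|Z_t|\le L_t$.

*Step 4: conclusion.* Apply (5) with $t=n$ to the singleton containing the algorithm's output. The probability that $E_n$ holds and the output is correct is at most $1/K$. Summing the failure probabilities of Step 3 over $t$, the total success probability is at most

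$$\frac{2n^2+1}K+n2^{-K}(NK^2)^n+2(N+n)e^{-K^2/2}.$$

The last term accounts for $\Omega_0^c$ and the events $|\zeta_t|>K$. For large $C$, we have $\log_2\bigl(n(NK^2)^n\bigr)\le7n3^n\log_2K\le K/2$, and the total is at most $\eta$. ∎

### C. Hiding a Path for $k$ Rounds

Next we chain these rows so that information moves only one layer per round. Take $N$ from Lemma 3 with $n=kB$. Form layers $0,\dots,k-1$ of $N+1$ states each, and a layer $k$ with a single state $z$. Give each state $x$ an independent random object $\omega_x$:

- In layer $0$, $\omega_x$ is a uniform sign $b_x\in\{-1,1\}$.
- In layer $j\ge1$, $\omega_x=(J_x,p_x)$ is a copy of the pair in Lemma 3, supported on layer $j-1$.

Extend the signs upward by $b_x=b_{J_x}$. Define the path $x_k=z$, $x_{j-1}=J_{x_j}$, and let $b=b_z$ be the sign at its end.

In each round, a deterministic observer chooses $B$ real functions $v$ on the states. It receives $\langle p_x,v\rangle$ for each of them and for every $x$ outside layer $0$. With the answers of round one it also receives all the signs of layer $0$. Let $\mathcal H_t$ be its information after $t$ rounds, with $\mathcal H_0$ trivial.

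**Lemma 4 (Hidden Path).** $\mathbb E\bigl|\mathbb E[b\mid\mathcal H_k]\bigr|\le k\sqrt\eta$.

*Proof.* Given $\mathcal H_{t-1}$, the queries of round $t$ are fixed, and the new observation at $x$ depends only on $\omega_x$. By induction, the $\omega_x$ remain independent given $\mathcal H_t$. For the same reason, the posterior

$$\pi_x^t(i)=\mathbb P(J_x=i\mid\mathcal H_t)$$

is determined by $\mathcal H_{t-1}$ and $\omega_x$.

Let $\mathcal G_j$ be generated by $\mathcal H_j$ and all $\omega_x$ outside layer $j$. Put $\mu_j=\mathbb E[b\mid\mathcal G_j]$. Then $\mu_0=0$. Since $\mathcal H_k\subseteq\mathcal G_k$, it suffices to prove

$$\mathbb E|\mu_j|\le\mathbb E|\mu_{j-1}|+\sqrt\eta\qquad(1\le j\le k). \tag{7}$$

The state $x_j$ is determined by the layers above $j$. Hence $\pi:=\pi^j_{x_j}$ is measurable with respect to both $\mathcal G_j$ and $\mathcal G_{j-1}$. By conditional independence, $\pi$ is the law of $x_{j-1}$ given $\mathcal G_j$. With $i$ ranging over layer $j-1$, it follows that $\mu_j=\sum_i\pi(i)b_i$.

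The quantity $\mathbb E\max_i\pi(i)$ is the probability that the posterior mode equals $J_{x_j}$. Condition on $x_j=x$ and on all objects other than $\omega_x$. The mode is then the output of an algorithm making at most $kB$ linear queries to $p_x$. Lemma 3 gives $\mathbb E\max_i\pi(i)\le\eta$.

Given $\mathcal G_{j-1}$, the signs $b_i$ of layer $j-1$ are independent. Call their conditional means $\bar b_i$. Since $\pi$ is $\mathcal G_{j-1}$-measurable,

$$\mathbb E\Bigl(\sum_i\pi(i)(b_i-\bar b_i)\Bigr)^2\le\mathbb E\sum_i\pi(i)^2\le\eta.$$

If $j=1$, then $\bar b_i=0$. Otherwise $\bar b_i=\sum_l\pi_i^{j-1}(l)b_l$, with $l$ in layer $j-2$. In both cases $\bar b_i$ is also $\mathcal G_j$-measurable, so

$$\mathbb E\sum_i\pi(i)|\bar b_i|=\mathbb E|\bar b_{x_{j-1}}|=\mathbb E|\mu_{j-1}|.$$

The last two displays, with the triangle and Cauchy–Schwarz inequalities, give (7). ∎

### D. Optimality of the Logistic Rate

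We now make the hidden sign determine the worst state's value, which contamination feeds back into every entry of $Q^\star$. The algorithm may report both an estimate $\widehat Q$ and a data-dependent radius $\hat e$.

**Theorem 2 (Matching Lower Bound).** Fix $k,B\ge1$, $0\le e<e_k$, and $\phi>0$. There is a distribution over $(q,\xi)$-admissible tasks with two actions on which every $k$-round algorithm satisfies

$$\mathbb P(\hat e\le e)\le2\,\mathbb P\bigl(\|\widehat Q-Q^\star\|>\hat e\bigr)+\phi. \tag{8}$$

In particular, its error exceeds $e$ with probability at least $(1-\phi)/2$. Any certificate with coverage $1-\delta$ has radius above $e$ with probability at least $1-2\delta-\phi$.

*Proof.* Choose $\eta\in(0,1/2)$ with $\eta H^2<e_k-e$ and $k\sqrt\eta\le\phi$. Use the layers of Section III-C, and set

$$g=\min\Bigl\{\frac{2(q-d)}{1+\kappa\beta^k},\ h(1-2\xi)\Bigr\},\qquad\text{so that}\qquad e_k=d+\tfrac12(1+\kappa)\beta^kg.$$

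*The tasks.* Define a base MDP as follows.

- Action 1 moves from $x$ according to $p_x$ if $x$ is outside layer $0$. In layer $0$ it stays in place.
- Action 2 moves from every state according to the same row $p_z$.
- Action 1 earns $g/h$ at each state of layer $0$ with sign $+1$. All other rewards are zero.

The simulator is the base MDP with $\xi$ added to every reward, and $\widehat{\mathcal T}$ is its exact robust operator. The real MDP is the base MDP with $(1+b)\xi$ added to every reward. The prediction is $Q_\theta\equiv q$.

*Admissibility.* All rewards lie in $[0,1]$, since $g/h+2\xi\le1$. The operators of the simulator and the real MDP differ by exactly $\xi$.

Let $W^\circ$ and $Q^\circ$ be the fixed points of $\mathcal T_\beta$ and $\mathcal T$ for the base MDP. Then $0\le W^\circ\le g$. Reaching layer $0$ from $z$ takes at least $k$ transitions, so $m(W^\circ)\le\beta^kg$. Lemma 1 gives

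$$0\le Q^\circ\le(1+\kappa\beta^k)g\le2(q-d).$$

Hence $Q^\star=Q^\circ+(1+b)d$ lies in $[0,2q]$, and $\|Q_\theta-Q^\star\|\le q$.

*Separation.* Replace each $p_x$ in the base MDP by the point mass at $J_x$. On tables in $[0,H]$ this changes the robust operator by at most $\eta H$. It therefore changes the fixed point by at most $\eta H^2$.

Consider the $\beta$-discounted values of this deterministic MDP. If $b=-1$, no reward is reachable from $z$, so both the value of $z$ and the minimum value are zero. If $b=1$, action 2 gives every state a value of at least $\beta^kg$, with equality at $z$. By Lemma 1, the robust value of $z$ is $0$ in the first case and $(1+\kappa)\beta^kg$ in the second. The two actions coincide at $z$, so in the real MDP

$$|Q^\star(z,1)-(1+b)e_k|\le\eta H^2<e_k-e. \tag{9}$$

*Indistinguishability.* Condition on the algorithm's random bits and calibration tasks, which are independent of the test task. An answer $\widehat{\mathcal T}Q$ is determined by $Q$, the signs of layer $0$, and the numbers $\langle p_x,V_Q\rangle$. The observer of Lemma 4 can therefore simulate the algorithm, and $(\widehat Q,\hat e)$ is $\mathcal H_k$-measurable.

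Let $\hat b=1$ if $\widehat Q(z,1)\ge e_k$, and $\hat b=-1$ otherwise. By (9), the error exceeds $e$ whenever $\hat b\ne b$. Therefore

$$\begin{aligned}
\mathbb P\bigl(\|\widehat Q-Q^\star\|>\hat e\bigr)&\ge\mathbb P(\hat e\le e,\ \hat b\ne b)\\
&=\tfrac12\,\mathbb E\Bigl[\mathbf 1\{\hat e\le e\}\bigl(1-\hat b\,\mathbb E[b\mid\mathcal H_k]\bigr)\Bigr]\\
&\ge\tfrac12\,\mathbb P(\hat e\le e)-\tfrac12k\sqrt\eta.
\end{aligned}$$

Averaging over the conditioning proves (8). Taking $\hat e\equiv e$ gives the statement about the error. ∎

Together, Theorems 1 and 2 show that $e_k$ is the minimax error at every confidence level above $1/2$. Neither randomization nor a larger fixed batch size reduces it.

If $q\le h/2$, the first branch of (2) is always active, so one run of (3) is optimal at every $k$. At the other extreme, when $\xi=0$, the prediction has no worst-case value exactly when $q\ge\frac12\bigl(h+(H-h)\beta^k\bigr)$.

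**Corollary 2 (Optimal Stopping Rule).** Let $d<\epsilon<\min\{q,H/2\}$ and $\delta<1/2$. The least number of rounds that guarantees error at most $\epsilon$ with probability at least $1-\delta$ on all admissible tasks is

$$k^\star=\left\lceil\frac1{\log(1/\beta)}\log\left(1+\frac{\min\{(1+\kappa)(q-\epsilon),\ H/2-\epsilon\}}{\epsilon-d}\right)\right\rceil.$$

*Proof.* This is the least $k$ with $e_k\le\epsilon$. Theorem 1 gives sufficiency, and Theorem 2 excludes $1\le k<k^\star$. Zero rounds cannot distinguish the constant-reward tasks with $Q^\star\equiv0$ and $Q^\star\equiv\min\{2q,H\}$, which share the prediction $Q_\theta\equiv q$. ∎

**Remark 2.** If $H\xi\ge\min\{q,H/2\}$, the minimax error is $\min\{q,H/2\}$ for every $k$. It is attained by reporting $Q_\theta$ or the constant $H/2$. The converse follows from Theorem 2 by letting $d$ increase to $\min\{q,H/2\}$, since the admissible class grows with $\xi$.

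The instances in Theorem 2 must grow with $k$, because $|\mathcal S|+1$ exact evaluations determine the simulator. Small instances suffice for a restricted class of algorithms. Call an algorithm *label-blind* if its queries have equal rows at any two states whose rows agree in $Q_\theta$ and in all earlier answers. This class contains (3) and all schemes built from scalar step sizes, momentum, anchoring, Anderson mixing, and constant shifts.

**Proposition 1 (Two Corridors).** There are two admissible tasks with $2k+1$ states and deterministic transitions such that every label-blind $k$-round algorithm has error at least $e_k$, with probability at least $1/2$, on one of them.

*Proof.* In the construction of Theorem 2, let each layer $j<k$ consist of two states $x_j^+$ and $x_j^-$. For $j\ge1$, let $x_j^\pm$ lead to $x_{j-1}^\pm$. Give $x_0^\pm$ the sign $\pm1$, and let $z$ lead to $x_{k-1}^b$. The admissibility and separation arguments apply with $\eta=0$, so the two values of $Q^\star(z,1)$ differ by $2e_k$.

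By induction on $j$, the rows of $x_j^+$ and $x_j^-$ agree in the answers of the first $j$ rounds, and hence in the queries of the first $j+1$ rounds. In all $k$ rounds, the queries therefore agree at $x_{k-1}^+$ and $x_{k-1}^-$. No answer depends on $b$, so the output has the same law on both tasks. ∎

## IV. Numerical Case Studies

Table I evaluates the formulas above; it does not report simulations. It lists the worst-case number of rounds needed to reach $\epsilon=10^{-3}$ with $q=0.1$ and $\xi=0$. The first two rows use values of $\gamma$ and $R$ from the maze experiments of [1].

**Table I. Rounds needed to certify the target accuracy.**

| $\gamma$ | $R$ | Warm start, bound (1) | Optimal, no prediction | Optimal, with prediction |
|---|---|---|---|---|
| 0.7 | 0.2 | 13 | 13 | 9 |
| 0.7 | 0.5 | 13 | 8 | 6 |
| 0.99 | 0.2 | 459 | 47 | 33 |
| 0.99 | 0.5 | 459 | 16 | 13 |

At the longer horizon, changing the update saves far more rounds than the prediction does. The logistic curve also has an initial plateau that no algorithm avoids. At $\gamma=0.99$ and $R=0.2$, the first halving of the error takes 14 rounds, whereas later halvings approach 3 rounds each.

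## V. Conclusion

Among guarantees that do not depend on the number of states, (2) is the exact limit of what a certified warm start and $k$ rounds of Bellman evaluations can provide. The sim-to-real floor in [1] is optimal. Its geometric transient can be replaced by the logistic factor $c_k$, or by the cold-start bound when that is smaller, and no update rule or calibration procedure improves it further. We have not determined the minimax error at a fixed number of states, or for algorithms that observe raw transitions.

## References

[1] S. Banerjee and H. Tsukamoto, "Statistical convergence of transformer encoder-accelerated robust reinforcement learning," arXiv:2609.23775, 2026.

[2] Y. Wang and S. Zou, "Online robust reinforcement learning with model uncertainty," *NeurIPS*, 2021.

[3] Q. Wang, C. P. Ho, and M. Petrik, "Policy gradient in robust MDPs with global convergence guarantee," *ICML*, 2023.

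[4] J. MacQueen, "A modified dynamic programming method for Markovian decision problems," *J. Math. Anal. Appl.*, vol. 14, 1966.

[5] E. L. Porteus, "Some bounds for discounted sequential decision processes," *Management Science*, vol. 18, 1971.

[6] J. Lee, A. Rakhsha, E. K. Ryu, and A.-m. Farahmand, "Deflated dynamics value iteration," arXiv:2407.10454, 2024.

[7] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Operations Research*, vol. 71, 2023.

[8] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," *NeurIPS*, 2023.

[9] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," arXiv:2504.09913, 2025.

[10] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[11] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," *SODA*, 2013.

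[12] R. J. Kunsch, E. Novak, and M. Wnuk, "Randomized approximation of summable sequences – adaptive and non-adaptive," arXiv:2308.01705, 2023.

[13] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[14] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.
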